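# Divergence of the Delayed Risk Sensitive Kalman Filter on Stable Plants: The Exact Worst-Case Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The risk sensitive filter of Tiwari and Bhaumik handles one step random measurement delays and retunes its risk parameter at every step. It was conjectured to be stable for controllable and observable plants. This paper determines how much of that claim can hold for time invariant plants whose transition matrix is invertible and has spectral radius $\rho<1$. Suppose the risk parameter is at most a fraction $\theta<1$ of its current upper limit. The filter is then stable if $\rho^2+\theta<1$, and otherwise its mean square error grows asymptotically by a factor of at most $\rho^2/(1-\theta)$ per step. Both the threshold and the factor are sharp. For $\rho^2+\theta>1$ and every latency probability in $(0,1)$, we construct controllable and observable two-output models, with no model error, on which the filter using the fraction $\theta$ diverges almost surely with a growth factor arbitrarily close to this bound. A constant risk parameter has its own limit. For observable single-output plants in which no ratio of distinct eigenvalues is a root of unity, the recursion almost surely breaks down above the $H_\infty$ limit of the plant with no measurements at all.

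## 1. Introduction

Linear estimation with one step random delays goes back to Ray, Liou and Shen [1]. For the related problem of lost measurements, the stability thresholds of the Kalman filter are well understood [2,3,4]. Those thresholds concern plants with modes on or outside the unit circle. On a stable plant, even the zero estimate has bounded mean square error.

The risk sensitive Kalman filter (RSKF) seeks robustness by inflating its covariance before each prediction [5,6]. Without delays, sufficient conditions for its convergence are known for a constant risk parameter [7] and for a parameter set by a relative entropy tolerance [8]. In both cases the covariance recursion is independent of the data.

Tiwari and Bhaumik [9] combined the two settings. Their covariance recursion depends on the state estimate, and their risk parameter is chosen at each step with a margin below the largest admissible value. They conjecture that random delay preserves observability, and infer from this that the filter is stable [9, Section 4.2]. We know of no earlier proof or disproof of this stability claim.

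We show that the claim fails even for stable and exactly known plants, and we find the sharp worst-case replacement. The filter treats the delay as a noise whose variance is proportional to its own covariance. A sensor can therefore stop correcting a mode once the variance of that mode is large. The inflation then builds a correlation between this mode and a second one, and the noise of a second sensor enters the estimate through an exponentially growing gain.

The growth of the covariance resembles estimator windup under exponential forgetting [10], except that our plants are observable. The closest rigorous result we know is the catastrophic divergence of ensemble Kalman filters proved by Kelly, Majda and Tong [11]. It uses a nonlinear forecast map and holds with high probability. Here the plant is linear and the divergence is almost sure.

For stable time invariant plants with an invertible transition matrix, the contributions are the following.

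(i) If the risk parameter is at most a fraction $\theta$ of its upper limit, the filter is stable for $\rho^2+\theta<1$. Otherwise its mean square error has growth factor at most $\rho^2/(1-\theta)$.

(ii) These bounds are sharp for every latency probability in $(0,1)$. Divergence also occurs on an open set of plants of every order $n\ge2$, for $\theta$ close enough to one, small process noise and suitable initial covariances.

(iii) For observable single-output plants with no root of unity among the ratios of distinct eigenvalues, the critical constant risk parameter is the one obtained by discarding the measurements.

Section 2 recalls the filter, and Section 3 proves the upper bounds. Section 4 gives the matching lower bounds, Section 5 treats constant risk parameters, and Section 6 works out two examples. The two longer proofs are in the appendices.

## 2. Risk sensitive filter for randomly delayed measurements

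Consider the system
$$
x_{k+1}=Ax_k+w_k,\qquad z_k=Cx_k+v_k,\qquad y_{k+1}=(1-\beta_{k+1})z_{k+1}+\beta_{k+1}z_k, \tag{1}
$$
where $k\ge0$ and $x_k\in\mathbb R^n$. The variables $x_0\sim\mathcal N(\hat x_0,\Sigma_0)$, $w_k\sim\mathcal N(0,Q)$, $v_k\sim\mathcal N(0,R)$ and $\beta_k\sim\mathrm{Bernoulli}(\alpha)$ are mutually independent.

Throughout, $A$ is invertible with spectral radius $\rho<1$, and $Q\ge0$, $R>0$, $\Sigma_0>0$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the induced matrix norm. The $\sigma$-field $\mathcal F_k$ is generated by $x_j$, $v_j$ and $\beta_j$ for $j\le k$.

### 2.1 The recursion

Put
$$
p=\alpha(1-\alpha),\qquad H=(1-\alpha)CA+\alpha C,\qquad D=C-CA .
$$
We abbreviate the quantities $\hat x_{k|k}$, $\Sigma_{k|k}$, $\mu_{1,k}$, $\Sigma^{yy}_{k+1}$, $\Sigma^{xy}_{k+1}$ of [9] to $\hat x_k$, $\Sigma_k$, $\mu_k$, $S_k$, $U_k$. Since $(1-\alpha)CAXA^\top C^\top+\alpha CXC^\top=HXH^\top+pDXD^\top$, the filter of [9, Section 3.1] reads
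$$
\begin{aligned}
\tilde\Sigma_k&=(\Sigma_k^{-1}-2\mu_kI)^{-1},\\
S_k&=H\tilde\Sigma_kH^\top+pD(\tilde\Sigma_k+\hat x_k\hat x_k^\top)D^\top+(1-\alpha)CQC^\top+R,\\
U_k&=A\tilde\Sigma_kH^\top+(1-\alpha)QC^\top,\qquad K_k=U_kS_k^{-1},\\
\hat x_{k+1}&=A\hat x_k+K_k(y_{k+1}-H\hat x_k),\\
\Sigma_{k+1}&=A\tilde\Sigma_kA^\top+Q-U_kS_k^{-1}U_k^\top .
\end{aligned}\tag{2}
$$
All our results concern this recursion.

Let $\Phi_k=A-K_kH$ and $\Psi_k=I-(1-\alpha)K_kC$. Completing the square gives
$$
\Sigma_{k+1}=\Phi_k\tilde\Sigma_k\Phi_k^\top+\Psi_kQ\Psi_k^\top+K_k\big[R+pCQC^\top+pD(\tilde\Sigma_k+\hat x_k\hat x_k^\top)D^\top\big]K_k^\top . \tag{3}
$$
The right side can only increase if $K_k$ is replaced by another gain. Since $A$ is invertible and $R>0$, (3) also shows that $\tilde\Sigma_k>0$ implies $\Sigma_{k+1}>0$. We will repeatedly use the elementary fact
$$
X>0,\quad X\ge FF^\top\quad\Longrightarrow\quad (F\omega)^\top X^{-1}(F\omega)\le|\omega|^2 . \tag{4}
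$$

### 2.2 Choice of the risk parameter

A rule that selects $\mu_k\ge0$ as a measurable function of $y_1,\dots,y_k$ is *admissible* if $2\mu_k\|\Sigma_k\|<1$ for all $k$. The margin below this limit is not specified by a formula in [9]. We measure it in relative terms, by requiring
$$
2\mu_k\|\Sigma_k\|\le\theta<1 . \tag{5}
$$
With $b=1/(1-\theta)$, this gives $\Sigma_k\le\tilde\Sigma_k\le b\Sigma_k$. The rule with equality in (5) is called the *$\theta$-rule*.

Let $e_k=x_k-\hat x_k$. The filter is *stable* if $\|\Sigma_k\|$ and $\mathbb E|e_k|^2$ are bounded by a constant. Its *growth factor* is
$$
\Gamma=\limsup_{k\to\infty}\big(\mathbb E|e_k|^2\big)^{1/k}.
$$
It *diverges at rate* $\gamma>1$ if $\limsup_k|e_k|^{1/k}\ge\gamma$ almost surely.

**Remark 1.** By Markov's inequality and the Borel–Cantelli lemma, $\limsup_k|e_k|^{2/k}\le\Gamma$ almost surely. Divergence at rate $\gamma$ therefore implies $\Gamma\ge\gamma^2$.

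## 3. Stability of the filter

The gain in (2) depends on the data, so we start with bounds that hold along every measurement sequence. Define
$$
V_k=1+k+\hat x_0^\top\Sigma_0^{-1}\hat x_0+\sum_{j=1}^ky_j^\top R^{-1}y_j .
$$
Since $\rho<1$, we have $\mathbb EV_k=O(k)$.

**Lemma 1.** *For every admissible rule and every measurement sequence, the following hold.*

*(a) $\hat x_k\hat x_k^\top\le V_k\Sigma_k$.*

*(b) If $\|\Sigma_k\|\le M$ for all $k\ge k_0$, then*
$$
|\hat x_k|\le c\Big(\kappa^{k-k_0}|\hat x_{k_0}|+\sum_{j=k_0+1}^k\kappa^{k-j}|y_j|\Big),\qquad k\ge k_0,
$$
*where $c$ and $\kappa<1$ depend only on $A,C,R,\alpha$ and $M$.*

**Proof.** Equations (2) and (3) give
$$
\hat x_{j+1}=\Phi_j\hat x_j+K_jy_{j+1},\qquad \Sigma_{j+1}\ge\Phi_j\Sigma_j\Phi_j^\top+K_jRK_j^\top . \tag{6}
$$
By (4), the quantity $\hat x_j^\top\Sigma_j^{-1}\hat x_j$ increases by at most $y_{j+1}^\top R^{-1}y_{j+1}$ in one step. This proves (a).

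For (b), take any vector $\zeta_k$ and set $\zeta_j=\Phi_j^\top\zeta_{j+1}$ for $k_0\le j<k$. Telescoping (6) gives, for $k_0\le i\le k$,
$$
\sum_{j=k_0}^{i-1}|R^{1/2}K_j^\top\zeta_{j+1}|^2\le M|\zeta_i|^2 .
$$
We also have $\zeta_j=A^\top\zeta_{j+1}-H^\top K_j^\top\zeta_{j+1}$ and $\sum_j\|A^j\|<\infty$. Young's convolution inequality therefore yields a constant $c_1>1$ such that
$$
T_i:=\sum_{j=k_0}^i|\zeta_j|^2\le c_1|\zeta_i|^2 .
$$
As in Datko's argument [12], it follows that $T_{i-1}\le(1-1/c_1)T_i$. Hence
$$
\|\Phi_{k-1}\cdots\Phi_j\|^2\le c_1(1-1/c_1)^{k-j}.
$$
The gains are bounded by (6), so (b) follows. ∎

**Theorem 2.** *Let $\alpha\in[0,1]$, and let the risk parameters satisfy (5).*

*(a) $\Gamma\le\max\{1,\rho^2/(1-\theta)\}$.*

*(b) If $\rho^2+\theta<1$, the filter is stable.*

*(c) If $\alpha=0$ and $(A,C)$ is observable, the filter is stable for every $\theta<1$.*

**Proof.** By (2), $\Sigma_{k+1}\le bA\Sigma_kA^\top+Q$. Thus $\Sigma_k\le P_k$, where $P_0=\Sigma_0$ and $P_{k+1}=bAP_kA^\top+Q$. The sequence $P_k$ is deterministic, and $\limsup_k\|P_k\|^{1/k}\le\max\{1,b\rho^2\}$. Lemma 1(a) gives $\mathbb E|\hat x_k|^2\le\|P_k\|\,\mathbb EV_k$, which proves (a).

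If $b\rho^2<1$, then $P_k$ is bounded, and Lemma 1(b) proves (b).

If $\alpha=0$, then $p=0$ and $H=CA$. The pair $(A,CA)$ is observable, so some gain $K$ makes $\Phi=A-KH$ nilpotent. Using this gain in (3) gives $\Sigma_{k+1}\le b\Phi\Sigma_k\Phi^\top+W$ with a constant matrix $W$. Hence $\Sigma_k$ is bounded, and Lemma 1(b) proves (c). ∎

**Remark 2.** The only property of the actual state used in the proof is $\sup_k\mathbb E|x_k|^2<\infty$. Theorem 2 therefore holds under any model error $\Delta A_k$ that preserves this property.

## 4. Divergence on stable plants

By Theorem 2, the filter is stable on an observable plant if either the delay or the risk sensitivity is absent. We now show that together they can produce the worst growth that the theorem allows. The first step is to pass from a large gain to a large error.

**Lemma 3.** *Let $\alpha<1$ and $\gamma>1$. Suppose there are a constant $c>0$ and a deterministic infinite set $\mathcal K$ of times such that, for every measurement sequence,*
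$$
\max\{|\hat x_k|,\|K_k\|\}\ge c\gamma^k/V_k,\qquad k\in\mathcal K . \tag{7}
$$
*Then the filter diverges at rate $\gamma$.*

**Proof.** Condition on $\mathcal F_k$, on $w_k$ and on $\beta_{k+1}=0$. The estimate $\hat x_{k+1}$ is then a fixed vector plus $K_kv_{k+1}$. In some direction its standard deviation is at least $\|K_k\|\lambda_{\min}(R)^{1/2}$. Hence
$$
\mathbb P\big(\beta_{k+1}=0,\ |\hat x_{k+1}|<\|K_k\|/k^2\big)=O(k^{-2}),
$$
so almost surely only finitely many of these events occur. Likewise, almost surely $V_k\le k^3$ and $|x_k|\le k$ for all large $k$.

Finally, almost surely $\beta_{k+1}=0$ for infinitely many $k\in\mathcal K$. For all large such $k$, (7) gives $\max\{|\hat x_k|,|\hat x_{k+1}|\}\ge c\gamma^k/k^5$. ∎

### 4.1 A criterion for divergence

Suppose that $\mathbb R^n=E\oplus\mathbb Ru\oplus E'$ is a decomposition into $A$-invariant subspaces, possibly with $E'=\{0\}$. Let $\xi_0=s_0+\phi_0u+r_0$ with $s_0\in E$, $\phi_0\ne0$ and $r_0\in E'$. Consider three conditions.

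(C1) $A^L=\rho^LI$ on $E$ for some $L\ge1$, and $Au=au$ with $0<|a|<\rho$. All eigenvalues of $A$ on $E'$ have modulus less than $|a|$.

(C2) $CE$ is a line $\mathbb R\ell$, and $Cu\notin\mathbb R\ell$.

(C3) The numbers $o_j$ defined by $CA^js_0=o_j\ell$ satisfy $o_{j+1}\ne o_j$ for all $j$, and $a^2\bar f>1-\theta$, where
$$
f_j=\frac{p\,(o_{j+1}-o_j)^2}{(1-\alpha)o_{j+1}^2+\alpha o_j^2},\qquad \bar f=(f_0\cdots f_{L-1})^{1/L}. \tag{8}
$$

The number $f_j$ is the fraction of a very large variance along $A^js_0$ that survives a measurement update. It would be zero without delay.

**Lemma 4.** *Let $\alpha,\theta\in(0,1)$ and assume (C1)–(C3). For every $R>0$ and every $\gamma$ with $1<\gamma<\rho/|a|$, there is an $\varepsilon>0$ with the following property. If*
$$
0\le Q\le\varepsilon I,\qquad 0<\Sigma_0-\xi_0\xi_0^\top\le\varepsilon I, \tag{9}
$$
*then the filter with the $\theta$-rule diverges at rate $\gamma$. Moreover, $\|\Sigma_k\|\ge c\gamma^{2k}$ for some $c>0$, for all $k$ and every measurement sequence.*

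**Proof.** The proof is given in Appendix A. ∎

The criterion covers an open set of plants.

**Theorem 5.** *Let $\alpha,\theta\in(0,1)$ and $n\ge2$. Suppose $A$ has simple real eigenvalues $\lambda_1,\lambda_2$ with $1>|\lambda_1|>|\lambda_2|$, and all its other eigenvalues have modulus less than $|\lambda_2|$. Let $u_1,u_2$ be the corresponding eigenvectors. Suppose that $Cu_1$ and $Cu_2$ are linearly independent and that*
$$
\lambda_2^2\,\frac{\alpha(1-\alpha)(1-\lambda_1)^2}{(1-\alpha)\lambda_1^2+\alpha}>1-\theta . \tag{10}
$$
*Let $\xi_0$ have nonzero spectral components along $u_1$ and $u_2$, and let $1<\gamma<|\lambda_1/\lambda_2|$. Then the filter with the $\theta$-rule diverges at rate $\gamma$ whenever (9) holds with a sufficiently small $\varepsilon$.*

**Proof.** Apply Lemma 4 with $E=\mathbb Ru_1$, $u=u_2$ and $L=2$. Here $o_{j+1}=\lambda_1o_j\ne0$, so every $f_j$ equals the fraction in (10). ∎

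The left side of (10) is positive, so (10) always holds for $\theta$ close enough to one.

### 4.2 The exact worst-case rate

**Theorem 6.** *Let $\alpha,\theta,\rho\in(0,1)$, let $L\ge2$ be even, and let $\gamma>1$ satisfy*
$$
\gamma^2<\frac{\rho^2}{1-\theta}\,\big(\alpha(1-\alpha)\big)^{1/L}. \tag{11}
$$
*There is an observable model (1) of order $L+1$ with two outputs, a normal matrix $A$ of spectral radius $\rho$, and $Q,R,\Sigma_0>0$, on which the filter with the $\theta$-rule diverges at rate $\gamma$.*

*Consequently, for every $\alpha\in(0,1)$ and $\rho^2+\theta>1$, the $\theta$-rule satisfies*
$$
\sup\Gamma=\frac{\rho^2}{1-\theta},
$$
*where the supremum runs over observable models of all orders with spectral radius $\rho$ and $Q,R,\Sigma_0>0$.*

**Proof.** By (11), we can choose $a>0$ with $(1-\theta)p^{-1/L}<a^2<\rho^2/\gamma^2$. Index the coordinates of $\mathbb R^L$ by $0,\dots,L-1$, and let $\Pi$ be the cyclic shift $(\Pi s)_i=s_{i+1\bmod L}$. Set
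$$
A=\begin{bmatrix}\rho\Pi&0\\0&a\end{bmatrix},\qquad
C=\begin{bmatrix}1&0&\cdots&0&0\\0&0&\cdots&0&1\end{bmatrix},\qquad R=I .
$$
Each block is observable from its own output. Conditions (C1) and (C2) hold with $E=\mathbb R^L\times\{0\}$, with $u$ the last unit vector, and with $E'=\{0\}$.

Let $\lambda_0=-\alpha/(1-\alpha)$, and let the $i$th coordinate of $s_0$ be $(\lambda_0/\rho)^i$. Then $o_j=\lambda_0^j$ for $j<L$, and $o_L=\rho^L$. For $j\le L-2$, substituting $o_{j+1}=\lambda_0o_j$ in (8) gives $f_j=1$.

Since $L$ is even, $o_{L-1}<0<o_L$. Thus $(o_L-o_{L-1})^2\ge o_L^2+o_{L-1}^2$, and $f_{L-1}\ge p$. It follows that $\bar f\ge p^{1/L}$, so (C3) holds.

Lemma 4, with $\xi_0=s_0+u$, $Q=\varepsilon I$ and $\Sigma_0=\xi_0\xi_0^\top+\varepsilon I$, proves the first claim. Letting $L\to\infty$ and using Remark 1 and Theorem 2(a) proves the second. ∎

**Remark 3.** These models meet the hypotheses of [9, Section 4]. They are controllable and observable, the state is bounded in mean square, $\Delta A=0$, and $2\mu_k\Sigma_k\le\theta I<I$. The averaged Gramian block used in the conjecture of [9] is $1-\alpha$ times the ordinary observability Gramian, so it is positive definite. What fails is the step from that Gramian to stability.

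**Remark 4.** If $\alpha=\rho/(1+\rho)$ and $\lambda_1=-\rho$, the fraction in (10) equals one. For this latency probability, second order plants with $C=I$ already approach the supremum.

**Remark 5.** Divergence can be prevented by switching off the risk sensitivity when $\Sigma_k$ is large. If (5) holds and $\mu_k=0$ whenever $\|\Sigma_k\|>M$, then $\tilde\Sigma_k\le\Sigma_k+bMI$. Hence $\Sigma_k$ is bounded, and Lemma 1(b) gives stability. The same holds for the absolute margin $2\mu_k=\max\{0,\|\Sigma_k\|^{-1}-\delta\}$ with $\delta>0$, which gives $\tilde\Sigma_k\le\Sigma_k+\delta^{-1}I$.

## 5. Limit on a constant risk parameter

A constant $\mu>0$ keeps $\Sigma_k$ bounded for as long as the recursion is defined. The question is whether it remains defined. For $Q\ne0$, let
$$
\mu_\circ=\tfrac12\Big(\max_{|z|=1}\|(zI-A)^{-1}Q^{1/2}\|\Big)^{-2}.
$$
This number does not involve $C$, $R$ or $\alpha$.

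**Theorem 7.** *Let $Q\ne0$.*

*(a) If $0<\mu<\mu_\circ$, there is a $P>0$ such that, for $\Sigma_0\le P$, the constant rule $\mu_k=\mu$ is admissible and the filter is stable.*

*(b) Let $0<\alpha<1$. Suppose there is a single output, $(A,C)$ is observable, and no ratio of distinct eigenvalues of $A$ is a root of unity. Then every admissible rule satisfies $\liminf_k\mu_k\le\mu_\circ$ almost surely. In particular, a constant $\mu>\mu_\circ$ almost surely violates $2\mu\Sigma_k<I$ at a finite time, for every initialization.*

**Proof.** The proof is given in Appendix B. ∎

**Remark 6.** Take a scalar plant with $C=1$ and $\Sigma_0<R$. If $\alpha=0$, then $\Sigma_k<R$ for all $k$, and $\mu=1/(2R)$ is admissible. For any $\alpha\in(0,1)$ the critical value is $(1-|A|)^2/(2Q)$, however accurate the sensor is. The proof relies on rare large measurements, so the breakdown time may be very long.

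## 6. Examples

### 6.1 Problem 1: an explicit divergent filter

The nearly singular initial covariance in (9) is not essential. Take
$$
A=\begin{bmatrix}-0.8&0\\0&-0.4\end{bmatrix},\quad Q=\begin{bmatrix}2&1\\1&1\end{bmatrix},\quad C=\Sigma_0=I,\quad R=10I,\quad\alpha=\tfrac49,\quad\theta=\tfrac34 .
$$
We show that the filter with the $\theta$-rule diverges at rate $1.2$.

Drop the time index, use subscripts for entries, and mark the next step by a plus sign. Here $H=\operatorname{diag}(0,2/9)$ and
$$
U=\begin{bmatrix}10/9&5/9-(8/45)\tilde\Sigma_{12}\\5/9&5/9-(4/45)\tilde\Sigma_{22}\end{bmatrix}.
$$
From $\Sigma^+_{22}\le0.64\,\Sigma_{22}+1$ we get $\Sigma_{22}\le25/9$ and $\tilde\Sigma_{22}\le100/9$ at all times. The rows of $U$ therefore satisfy
$$
|U_{1\cdot}|\le0.18|\tilde\Sigma_{12}|+1.25,\qquad |U_{2\cdot}|\le0.8 .
$$

For $2\times2$ matrices, $\tilde\Sigma_{12}=\Sigma_{12}/\det(I-2\mu\Sigma)$, and this determinant lies in $(0,1/4]$. If $\Sigma_{12}\ge0$, then $S\ge10I$ gives
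$$
\Sigma_{12}^+=0.32\,\tilde\Sigma_{12}+1-U_{1\cdot}S^{-1}U_{2\cdot}^\top\ \ge\ 0.3\,\tilde\Sigma_{12}+0.9\ \ge\ 1.2\,\Sigma_{12}+0.9 .
$$
By induction, $\Sigma_{12}\ge0.9\cdot1.2^{k-1}$ at every time $k\ge1$, whatever the data.

The Cauchy–Schwarz inequality gives
$$
|K_{1\cdot}|\,|U_{1\cdot}|\ge U_{1\cdot}S^{-1}U_{1\cdot}^\top\ge U_{12}^2/S_{22}.
$$
Lemma 1(a) and the bound on $\Sigma_{22}$ give $S_{22}=O(V_k)$. Hence $\|K_k\|\ge c\,1.2^k/V_k$ for all large $k$, and Lemma 3 applies.

By Theorem 2, the filter on this plant is stable if $\theta<0.36$, or if the delay is removed.

### 6.2 Problem 2: a guaranteed range

The first simulation in [9] uses
$$
A+\Delta A=\begin{bmatrix}0&-0.5\\1&1+\delta\end{bmatrix},
$$
with nominal value $\delta=0$. The nominal plant has $\rho^2=1/2$, and the actual plant is stable for $-5/2<\delta<1/2$. Theorem 2(b) and Remark 2 prove stability for all these $\delta$, every latency probability, and every rule satisfying (5) with $\theta<1/2$.

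## 7. Conclusion

Controllability and observability do not make the delayed risk sensitive filter stable. On stable plants with a relative margin on the risk parameter, the worst-case stability boundary is $\rho^2+\theta=1$. Beyond it, the worst-case growth factor is exactly $\rho^2/(1-\theta)$ for every latency probability in $(0,1)$. For the single-output plants of Theorem 7, the measurements do not raise the critical constant risk parameter. We have not settled boundedness on the boundary $\rho^2+\theta=1$, or the worst-case growth factor among single-output plants.

## Appendix A. Proof of Lemma 4

The estimates and covariances in (2) are unchanged by an invertible change of output coordinates. By (C2), we may therefore assume that $\ell$ and $Cu$ are the first two unit vectors $\mathbf i_1,\mathbf i_2$. Numerical subscripts on output vectors and on $S$ denote entries. Every estimate below holds for all measurement sequences.

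**Step 1: constants.** Let $g=|a|(b\bar f)^{1/2}$, so that $g>1$ by (C3). Define $m_0=1$ and $m_{j+1}=m_j(f_j/\bar f)^{1/2}$. The sequences $f_j$ and $m_j$ are positive and $L$-periodic, and
$$
|a|\sqrt{bf_j}\,m_j=g\,m_{j+1}. \tag{A.1}
$$
There is an index $j_*$ with $o_{j_*+1}\ne a\,o_{j_*}$. Otherwise $\rho^Lo_0=a^Lo_0$, which gives $o_0=o_1=0$ and contradicts (C3).

For $s\in E$ with $(Ds)_1\ne0$, put $q(s)=(Hs)_1/(Ds)_1$. Then
$$
(H-q(s)D)s=0,\qquad 1+q(A^js_0)^2/p=1/f_j .
$$
By continuity and periodicity, there is a closed ball $\mathcal B\subset E$ about $s_0$ such that, for all $s\in\mathcal B$ and all $j$,
$$
(DA^js)_1\ne0,\qquad 1+q(A^js)^2/p\le g/f_j,\qquad (CA^{j_*+1}s)_1\ne a\,(CA^{j_*}s)_1 . \tag{A.2}
$$

Choose a norm $|\cdot|_*$ on $E'$ with $|Ar|_*\le\kappa|a||r|_*$ for some $\kappa<1$, and let $B=1+|r_0|_*/|\phi_0|$. Choose $\iota>0$ with $(1+\iota)\rho^2<1$, and let $P\ge I$ solve $P=(1+\iota)APA^\top+I$.

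We construct vectors $\xi_k=s_k+\phi_ku+r_k$, with $s_k\in E$ and $r_k\in E'$, and numbers $\sigma_k>0$, with $\sigma_0=1$, such that
$$
\begin{gathered}
\Sigma_k=\xi_k\xi_k^\top+Y_k,\qquad 0\le Y_k\le\varepsilon P,\\
|\phi_k|\ge\eta m_k,\qquad |r_k|_*\le B|\phi_k|,\\
s_k=\sigma_k(A/\rho)^k\bar s_k\ \text{ with }\ \bar s_k\in\mathcal B,\qquad \sigma_k/|\phi_k|\ge\gamma^k/|\phi_0| .
\end{gathered}\tag{A.3}
$$
The constant $\eta\in(0,|\phi_0|]$ is fixed in Step 3, and $\varepsilon$ is chosen after it. Implied constants may depend on $\eta$, but not on $\varepsilon$, $k$ or the data. By (9), (A.3) holds at $k=0$. Assume that it holds up to time $k$.

**Step 2: one step of the recursion.** We propagate the rank one part separately, as in the Chandrasekhar recursions [13]. The time index is dropped where convenient.

By (A.3), $|\xi|$ is bounded below, and $\|\Sigma\|=|\xi|^2+O(\varepsilon)$. Let $M=(I-2\mu Y)^{-1}$. The Sherman–Morrison formula gives
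$$
\tilde\Sigma=\tilde\xi\tilde\xi^\top+\tilde Y,\qquad \tilde Y=YM,\qquad\tilde\xi=\frac{M\xi}{(1-2\mu\,\xi^\top M\xi)^{1/2}} .
$$
Here $M=I+O(\varepsilon/|\xi|^2)$ and $2\mu|\xi|^2=\theta+O(\varepsilon/|\xi|^2)$. For small $\varepsilon$, therefore,
$$
\tilde\xi=\sqrt b\,\xi+O(\varepsilon),\qquad 0\le\tilde Y\le(1+\iota)Y .
$$

Set
$$
h=H\tilde\xi,\qquad d=D\tilde\xi,\qquad \bar S=S-hh^\top,\qquad \bar U=U-A\tilde\xi h^\top,\qquad \chi=h^\top\bar S^{-1}h .
$$
Then $\bar S\ge pdd^\top+R$ and $\bar U=O(\varepsilon)$. A second use of the Sherman–Morrison formula gives $\Sigma_{k+1}=\xi_{k+1}\xi_{k+1}^\top+Y_{k+1}$, where
$$
\xi_{k+1}=\frac{A\tilde\xi-\bar U\bar S^{-1}h}{\sqrt{1+\chi}},\qquad Y_{k+1}=A\tilde YA^\top+Q-\bar U\bar S^{-1}\bar U^\top .
$$
Completing the square as in (3) shows that $Y_{k+1}\ge0$. Also $Y_{k+1}\le(1+\iota)\varepsilon APA^\top+\varepsilon I=\varepsilon P$.

Since $|\bar U\bar S^{-1}h|\le\|\bar U\|\,\|R^{-1}\|^{1/2}\sqrt\chi$, we obtain
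$$
\xi_{k+1}=t_kA\xi_k+O(\varepsilon),\qquad t_k=\sqrt{b/(1+\chi)} . \tag{A.4}
$$
The error term in (A.4) does not grow with $\xi_k$ or $\hat x_k$.

**Step 3: closing the induction.** Let $q=q(s_k)$, which is bounded by (A.2). Apply (4) with $X=\bar S$ and $F=[\sqrt p\,d,\ R^{1/2}]$. This gives
$$
\chi\le q^2/p+|R^{-1/2}(h-qd)|^2 .
$$
Since $(H-qD)s_k=0$,
$$
h-qd=(H-qD)\big(\sqrt b\,(\phi_ku+r_k)+O(\varepsilon)\big).
$$
For small $\varepsilon$, the last error term has norm at most $|\phi_k|$. Hence
$$
1+\chi\le g/f_k+c_1\phi_k^2,
$$
with a constant $c_1$ that is independent of both $\eta$ and $\varepsilon$.

The function $x\mapsto|a|\sqrt b\,x\,(g/f_k+c_1x^2)^{-1/2}$ is increasing. By (A.1), its value at $x=\eta m_k$ is $\eta m_{k+1}(\sqrt g+o(1))$ as $\eta\to0$, uniformly in $k$. Fix $\eta$ so that this value is at least $g^{1/4}\eta m_{k+1}$. Then
$$
t_k|a||\phi_k|\ge g^{1/4}\eta m_{k+1}.
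$$
For small $\varepsilon$, (A.4) now gives $\phi_{k+1}=t_ka\phi_k(1+O(\varepsilon))$ and $|\phi_{k+1}|\ge\eta m_{k+1}$. It also gives
$$
\frac{|r_{k+1}|_*}{|\phi_{k+1}|}\le\frac{1+\kappa}2\,\frac{|r_k|_*}{|\phi_k|}+O(\varepsilon)\le B . \tag{A.5}
$$

Define $\sigma_{k+1}=\rho t_k\sigma_k$. The ratio $\sigma_k/|\phi_k|$ is then multiplied by $(\rho/|a|)(1+O(\varepsilon))$, which is at least $\gamma$. In particular, $1/\sigma_{k+1}=O(\gamma^{-k})$.

Finally, (A.4) gives $|\bar s_{k+1}-\bar s_k|=O(\varepsilon/\sigma_{k+1})=O(\varepsilon\gamma^{-k})$. These increments sum to $O(\varepsilon)$, so $\bar s_{k+1}\in\mathcal B$. This proves (A.3) for all $k$.

Since $0\notin\mathcal B$, it follows that $\|\Sigma_k\|\ge|\xi_k|^2\ge c\gamma^{2k}$.

**Step 4: the gain.** Let $k\equiv j_*\pmod L$ be large. Write $\sigma=\sigma_k$, $\phi=|\phi_k|$, $V=V_k$ and $\hat d=D\hat x_k$. We use $\lesssim$ and $\asymp$ for inequality and equality up to positive constants.

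By (A.2) and (A.3), we have $1\lesssim\phi\lesssim\gamma^{-k}\sigma$ and
$$
|A\tilde\xi|\asymp|d_1|\asymp\sigma,\qquad|h_1|\lesssim\sigma,\qquad|h_i|+|d_i|\lesssim\phi\quad(i\ge2).
$$
By (A.5), $|r_k|=O(\varepsilon\phi)$ for large $k$. Therefore
$$
\begin{aligned}
d_1h_2-d_2h_1&=(C\tilde\xi)_1(CA\tilde\xi)_2-(C\tilde\xi)_2(CA\tilde\xi)_1\\
&=b\phi_k\big[a(Cs_k)_1-(CAs_k)_1+O(\varepsilon\sigma+\phi)\big].
\end{aligned}
$$
The last condition in (A.2) then gives $|d_1h_2-d_2h_1|\asymp\sigma\phi$, for small $\varepsilon$ and large $k$.

We also have
$$
S=hh^\top+pdd^\top+p\hat d\hat d^\top+O(1),\qquad U=A\tilde\xi h^\top+O(1).
$$
For $i\ge2$, Lemma 1(a) gives $\hat d_i^2\le V(D\tilde\Sigma D^\top)_{ii}\lesssim V\phi^2$, and so $S_{ii}\lesssim V\phi^2$.

If $|\hat x_k|>\sigma/V$, then (7) holds. Suppose instead that $|\hat x_k|\le\sigma/V$. Then $S_{11}\asymp\sigma^2$ and $|S_{12}|\lesssim\sigma\phi$. Let $\zeta=S_{11}\mathbf i_2-S_{12}\mathbf i_1$, so that $|\zeta|\lesssim\sigma^2$. We compute
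$$
h^\top\zeta=pd_1(d_1h_2-d_2h_1)+p\hat d_1(\hat d_1h_2-\hat d_2h_1)+O(\sigma).
$$
The first term has exact order $\sigma^2\phi$. The second is $O(\sigma^2\phi/\sqrt V)$, and $V\ge k$. Hence $|h^\top\zeta|\gtrsim\sigma^2\phi$, and so $|U\zeta|\gtrsim\sigma^3\phi$.

On the other hand, $(S\zeta)_1=0$. For $i\ge2$, positivity of $S$ gives
$$
|(S\zeta)_i|=|S_{11}S_{i2}-S_{12}S_{i1}|\le2S_{11}\sqrt{S_{ii}S_{22}}\lesssim\sigma^2\phi^2V .
$$
Since $KS\zeta=U\zeta$, we conclude that $\|K_k\|\gtrsim\sigma/(\phi V)\gtrsim\gamma^k/V$.

Thus (7) holds for all $k\equiv j_*\pmod L$ beyond a deterministic time, and Lemma 3 completes the proof. ∎

## Appendix B. Proof of Theorem 7

**Part (a).** For stable $A$, the discrete bounded real lemma [14] states that $\sqrt{2\mu}\,\max_{|z|=1}\|(zI-A)^{-1}Q^{1/2}\|<1$ if and only if some $P>0$ satisfies
$$
2\mu P<I,\qquad A(P^{-1}-2\mu I)^{-1}A^\top+Q<P .
$$
By (2), $\Sigma_k\le P$ then implies $\Sigma_{k+1}\le P$. Lemma 1(b) gives stability.

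**Part (b).** Fix $\mu>\mu_\circ$, and call a time $j$ *good* if $\mu_j\ge\mu$. At a good time, $\|\Sigma_j\|<1/(2\mu)$. It suffices to show that, almost surely, infinitely many times are not good.

*Step 1. There are $T$ and $\varepsilon>0$ such that $T$ consecutive good times cannot all have $|K_j|\le\varepsilon$.*

Suppose the times $k,\dots,k+T-1$ are good. For arbitrary inputs $\omega_j$, set $\zeta_k=0$ and $\zeta_{j+1}=\Phi_j\zeta_j+\Psi_jQ^{1/2}\omega_j$. By (3) and (4),
$$
\zeta_{j+1}^\top\Sigma_{j+1}^{-1}\zeta_{j+1}\le\zeta_j^\top\Sigma_j^{-1}\zeta_j-2\mu|\zeta_j|^2+|\omega_j|^2 .
$$
Summing over these times gives $2\mu\sum|\zeta_j|^2\le\sum|\omega_j|^2$.

With zero gains, the map $\omega\mapsto\zeta$ has $\ell^2$ norm $(2\mu_\circ)^{-1/2}$. Some input of finite length $T$ therefore violates this inequality. By continuity, it still does so when all the gains have norm at most some $\varepsilon>0$.

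*Step 2. A large estimate makes the gain small.*

If $j+1$ is good, then (3) gives
$$
|K_j|^2\big(R+p(D\hat x_j)^2\big)\le1/(2\mu). \tag{B.1}
$$
We need $D\hat x_j$ to stay large for $T$ steps. The Skolem–Mahler–Lech theorem [15] says that the zero set of a complex linear recurrence sequence is the union of a finite set and finitely many arithmetic progressions.

Suppose that $DA^i\zeta=0$ for all $i$ in a progression $i_0+N\mathbb N$. The distinct eigenvalues of $A$ are nonzero and have distinct $N$th powers, so $A$ is a polynomial in $A^N$. Hence $CA^i(I-A)A^{i_0}\zeta=0$ for all $i\ge0$, and observability forces $\zeta=0$.

For $\zeta\ne0$, the sequence $DA^i\zeta$ thus has finitely many zeros. By compactness of the unit sphere, there are $T_1$ and $c_0>0$ such that every $\zeta$ satisfies
$$
|DA^i\zeta|\ge c_0|\zeta|\quad\text{for some }T\text{ consecutive indices }i\in[0,T_1]. \tag{B.2}
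$$

*Step 3. A long run of good times ends with positive probability.*

Let $T_2=T+T_1+2$, and suppose that $|x_k|+|\hat x_k|\le B$. Let $\tau$ be the first $j\ge k$ with $|K_j|>\varepsilon$. For $k\le j<k+T_2$, consider the prescription
$$
\beta_{j+1}=0,\qquad|w_j|\le1,\qquad\big|y_{j+1}-H\hat x_j-M\mathbf 1_{\{j=\tau\}}\big|\le1 .
$$
Suppose it is followed and all times in $[k,k+T_2]$ are good. Step 1 gives $\tau<k+T$, and (B.1) bounds the gains. Consequently,
$$
|\hat x_{\tau+1}|\ge\varepsilon M-c,\qquad|\hat x_{\tau+1+i}-A^i\hat x_{\tau+1}|\le c\quad(0\le i\le T_1),
$$
where $c$ depends on $B$ but not on $M$. For large $M$, (B.1) and (B.2) produce $T$ consecutive good times with $|K_j|\le\varepsilon$. This contradicts Step 1. Fix such an $M$.

The event $\{j=\tau\}$ belongs to $\mathcal F_j$. As long as the prescription has been followed and the times have been good, $x_j$ and $\hat x_j$ are bounded by constants. Since $R>0$, the next step then follows the prescription with conditional probability bounded below. Thus there is a $\pi_B>0$ such that
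$$
\mathbb P\big(\text{all times in }[k,k+T_2]\text{ are good}\mid\mathcal F_k\big)\le1-\pi_B
\quad\text{on }\{|x_k|+|\hat x_k|\le B\}. \tag{B.3}
$$

*Step 4. Conclusion.*

Let $G$ be the event that all times $k\ge k_0$ are good. By Lévy's zero–one law, $\mathbb P(G\mid\mathcal F_k)\to1$ almost surely on $G$. Applying (B.3) for every integer $B$ shows that $|x_k|+|\hat x_k|\to\infty$ almost surely on $G$.

On $G$, however, Lemma 1(b) applies with the bound $1/(2\mu)$. The variables $|x_k|+\sum_{j\le k}\kappa^{k-j}|y_j|$ have bounded expectations, so their lower limit is almost surely finite by Fatou's lemma. Hence $\mathbb P(G)=0$ for every $k_0$. Letting $\mu\downarrow\mu_\circ$ along a sequence proves that $\liminf_k\mu_k\le\mu_\circ$ almost surely.

For the last claim, apply this to the rule that uses the constant $\mu$ until $2\mu\Sigma_k<I$ first fails, and uses zero from then on. ∎
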